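# ONCE: An Optimal Algorithm for UAV Flight and Preemptive Transmission Scheduling on Flight Graphs Where No Range Is Re-Entered

Claude

*Autonomous unpublished manuscript*

***Abstract*—An uncrewed aerial vehicle (UAV) that collects data from ground nodes (GNs) must decide how to fly and which GN to listen to. The ASSUME algorithm of Huang et al. couples these decisions for static GNs served in a prescribed order. Without that order, the natural dynamic program stores the backlog of every GN and has exponential size. This paper shows that one condition removes the obstacle: no flight re-enters a range that it has left. Throughout, GNs are known in advance and upload one at a time, at a fixed rate while in range, with interruptions allowed. On any acyclic graph of $N$ time-stamped flight legs and $M$ transitions that meets the condition, the ONCE algorithm finds a minimum-energy flight and transmission schedule for $n$ GNs in $O(nMN^3)$ operations. Leg energies are arbitrary, and the order in which GNs go out of range may depend on the flight. With two contacts per GN, feasibility is NP-hard. We then obtain a sharp threshold for continuous forward flight in three dimensions. Let the cross-track profile have second derivative at most $\kappa$ in norm, let the power be Lipschitz and convex in the along-track acceleration, and let the ranges be static intersections of balls of radius at most $R$. If $\kappa R\le1$, we find a feasible plan within $\varepsilon$ of the best plan that keeps a safety margin $\varepsilon$, in time polynomial in $n$, $1/\varepsilon$ and the magnitudes of the flight parameters. For every $\kappa R>1$ this is impossible unless P = NP. Finally, we give a fully polynomial-time approximation scheme for straight flight with bounded acceleration, arbitrary interval ranges and a fixed positive convex polynomial power curve.**

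***Index Terms*—Uncrewed aerial vehicle, data collection, speed scheduling, altitude scheduling, dynamic programming, computational complexity.**

## I. Introduction

UAVs collect data from sensors along power lines, roads, pipes and rivers, and propulsion dominates the energy that they spend. Huang et al. [1] schedule the altitude and speed of such a UAV by finding a trajectory through virtual rooms on a time-distance diagram. Their method assumes that the GNs are static and served in index order, and that speed changes are instantaneous and free. They name non-linear deployments and mobile GNs as future work.

Behind these extensions lies a more basic question: *what makes it possible to optimize a flight and its transmissions together?* Three difficulties arise when the assumptions of [1] are dropped.

1) No service order can be prescribed. Suppose that the UAV flies at unit speed, one GN has range $[0,3]$ and needs two time units, and another has range $[1,2]$ and needs one. The first upload must be interrupted. In general many uploads are unfinished at once, and their backlogs form a state of high dimension.

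2) Urgency depends on the flight. A fast UAV may leave the range of one GN before the deadline of another, while a slow UAV meets these events in the opposite order. Altitude changes and GN motion have the same effect. Serving the most urgent GN therefore requires knowing the rest of the flight.

3) Convexity is lost. Acceleration limits, nonconvex power curves and the choice of service order all defeat the argument that straightening a trajectory improves it.

We overcome all three under a *single-contact* condition: every possible flight is in range of each GN during at most one interval. The main idea is to separate the flight that the UAV makes from the flight that determines urgency. Our dynamic program ranks the GNs by looking ahead along a second, imaginary flight, and it never checks that the two agree. A wrong ranking cannot produce an invalid plan, and the right ranking produces an optimal one. The imaginary flight can be summarized by its current leg, so the program has polynomial size.

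The contributions are as follows. They all concern offline, preemptive, fixed-rate uploads to one UAV.

- We give the ONCE algorithm, which is exact and strongly polynomial on time-stamped single-contact flight graphs when all GNs must be served (Theorem 1). It places no other restriction on dynamics, energy or ranges. Without time stamps, or with optional GNs, it attains the optimal cost in polynomial time if each served GN may fall short by an $\varepsilon$ fraction of its demand (Theorem 2). Two contacts per GN make feasibility NP-hard (Theorem 3).
- We locate a threshold for continuous forward flight among static ranges that are intersections of balls of radius at most $R$. If the profile curvature bound satisfies $\kappa R\le1$, then speed, altitude, lateral motion and service order can be optimized together, with time windows, up to an $\varepsilon$ safety margin (Theorem 4). The running time is polynomial in $n$, $1/\varepsilon$ and the magnitudes of the flight parameters. For every $\kappa R>1$ the same task is NP-hard (Theorem 5). On straight flights, Theorem 4 also covers a mix of oncoming and overtaking GNs whose velocities stay outside the interior of the UAV's speed range.
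- We give a fully polynomial-time approximation scheme (FPTAS), with no margin, for straight flight with bounded acceleration, static interval ranges and a fixed positive convex polynomial power curve (Theorem 6). This includes minimizing flight time, for which Sugihara and Gupta [4], [5] gave a heuristic.

Section II reviews related work, and Section III defines the problems. Section IV presents ONCE. Sections V and VI treat continuous flights. Section VII discusses limitations, and Section VIII concludes.

## II. Related Work

Table I compares the closest work on data collection.

**TABLE I: Comparison With Related Work**

| Work | Service order | Cross-track motion | Acceleration limit | Guarantee |
|---|---|---|---|---|
| [1] | prescribed | altitude steps | no | optimal on an altitude grid |
| [2] | prescribed | none | no | optimal |
| [4] | free | none | no | optimal |
| [4], [5] | free | none | yes | heuristic |
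| [8] | free | planar | no | local optimization |
| Theorem 1 | free | any | yes | optimal on timed single-contact graphs |
| Theorem 6 | free | none | yes | FPTAS |

### A. Scheduling Along a Line

Shan et al. [2] introduced the *looking before crossing* algorithm, to which [1] adds altitude. Gong et al. [3] minimize flight time by dynamic programming over consecutive collection intervals. With static interval ranges, convex power and unlimited acceleration, a free service order is tractable: exchanging time and distance gives the speed scaling problem of Yao, Demers and Shenker [6]. Sugihara and Gupta [4], [5] add an acceleration limit, prove NP-hardness when ranges consist of several intervals, and give a heuristic. We know of no earlier approximation scheme for single intervals. Wu, Li and Chen [7] study a different acceleration model for processors, with aligned jobs.

### B. Trajectory Optimization

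Zeng, Xu and Zhang [8] use successive convex approximation for planar flights with distance-dependent rates. Tran et al. [9] handle deadlines by first choosing visiting orders and then optimizing speeds. On a graph, the collected data is a submodular function of the legs flown, so the recursive greedy method of Chekuri and Pál [10] gives a logarithmic approximation to it in quasi-polynomial time. Our lattice discretization, and the comparison with plans that keep a safety margin, follow Donald et al. [11].

### C. Dynamic Programming for Preemptive Jobs

The closest algorithmic work is that of Baptiste [12] and Baptiste, Chrobak and Dürr [13] on power-down scheduling. They add jobs in deadline order and split the schedule where the least urgent job runs. We borrow this decomposition. Related recursions appear in [14] and [15], and in the FPTAS of Antoniadis, Huang and Ott [16], which also uses geometric grids. In all of these, the order of release times and the order of deadlines are part of the input. Here both orders depend on the path being optimized. The independent look-ahead is the new ingredient that handles this dependence.

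## III. System Model and Problem Formulation

There are $n$ GNs, and GN $i$ needs a total upload time $\tau_i>0$. The UAV listens to one GN at a time. An upload may be suspended and resumed. Without this freedom, feasibility is strongly NP-hard even for a fixed flight [17, Problem SS1].

### A. Flight Graph Model

A *flight graph* is a directed acyclic graph with $N$ vertices, called *legs*, and $M$ arcs. It has a source $o$ and a sink $z$. A *flight* is an $o$–$z$ path, and every leg lies on some flight. Leg $u$ has duration $d_u\ge0$ and energy $c_u\ge0$, both zero at $o$ and $z$. We write $u\preceq w$ if $w$ is reachable from $u$.

A leg can record position, velocity, time or any other state. The graph is *timed* if there are time stamps $t(u)$ with $t(w)=t(u)+d_w$ for every arc $(u,w)$.

GN $i$ can upload during the legs of a nonempty *contact set* $B_i$, which contains neither $o$ nor $z$. It has a penalty $\pi_i\in[0,\infty]$ for being skipped, and it is *mandatory* if $\pi_i=\infty$. For a set $S$ we write $\tau(S)=\sum_{i\in S}\tau_i$, and likewise for $\pi$, $c$ and $d$.

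*Definition 1 (single contact):* A flight graph is *single-contact* if, for every flight and every $i$, the legs of the flight that lie in $B_i$ are consecutive. There may be no such legs.

### B. Corridor Model

The UAV is at $q(t)=(x(t),y(x(t)))\in\mathbb R^3$. Here $x$ is the along-track position, and the *profile* $y(x)\in\mathbb R^2$ consists of the lateral offset and the altitude $h(x)$. We have $x(0)=0$, and $\dot x(0)=v_0$, $y(0)$ and $y'(0)$ are given. A flight is *admissible* if it ends at a time $T\le T_{\max}$ with $x(T)\ge L$ and satisfies

$$0\le v_{\min}\le\dot x\le v_{\max},\qquad |\ddot x|\le A,\qquad \|y''\|\le\kappa,\qquad H_{\min}\le h\le H_{\max}. \tag{1}$$

The bounds on second derivatives mean that the first derivatives are Lipschitz. The energy is $\int_0^T p(q,\dot q,\ddot x)\,dt$. The power $p\ge0$ is Lipschitz and is convex in its last argument. It need not be convex in the velocity, and it may include a climbing term $\eta|\dot h|$ as in [1].

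GN $i$ has a closed convex range $K_i+l_i(t)$, where $l_i(t)$ is its position, and a time window $I_i$. It is *in contact* at time $t$ if $t\in I_i$ and $q(t)\in K_i+l_i(t)$.

Let $W\ge1$ bound $T_{\max}$, $v_{\max}$, $A$, $\kappa$, $\|y'(0)\|$ and the GN speeds, as well as $p$ and its Lipschitz constant on the relevant bounded domain.

### C. Problem Formulation

*Definition 2 (graph-FTS problem):* In the graph version of the flight and transmission scheduling (FTS) problem, a *plan* consists of a flight $P$, a set $Z$ of served GNs, and a division of the duration of each leg of $P$. Each $i\in Z$ must receive time $\tau_i$ on legs of $B_i$. The goal is to minimize $c(P)+\sum_{i\notin Z}\pi_i$.

*Definition 3 (corridor-FTS problem):* A *plan* consists of an admissible flight and disjoint sets of times, one of measure $\tau_i$ for each GN $i$, during which that GN is in contact. The goal is to minimize the energy. A plan is *$\varepsilon$-safe* if $x(T)\ge L+\varepsilon$, the altitude stays at least $\varepsilon$ inside its limits, and every upload takes place at least $\varepsilon$ inside the corresponding range and time window.

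## IV. Solution to Graph-FTS Problem

We assume that the graph is single-contact until Theorem 3.

### A. Rooms and Their Properties

For a leg $u$, define

$$U(u)=\{i: w\preceq u\text{ for some }w\in B_i\},\qquad X(u)=\{i: u\preceq w\text{ for no }w\in B_i\}.$$

The GNs in $U(u)$ could have been met by leg $u$, and those in $X(u)$ can no longer be met. These sets depend only on the leg, not on the flight through it. They can all be computed in $O(nM)$ steps.

*Lemma 1:* The sets $U(u)$ and $X(u)$ grow along every path. Both are empty at $o$ and contain all GNs at $z$. Moreover, $u\in B_i$ if and only if $i\in U(u)\setminus X(u)$.

*Proof:* Only the "if" direction of the last claim is not immediate. If $i\in U(u)\setminus X(u)$, then $w\preceq u\preceq w'$ for some $w,w'\in B_i$. Some flight passes through $w$, $u$ and $w'$, so single contact gives $u\in B_i$. □

For $a\prec b$, let $U(a,b)=U(b)\setminus U(a)$. For a chain $a_0\prec a_1\prec\dots\prec a_k$, Lemma 1 gives the disjoint union

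$$U(a_0,a_k)=U(a_0,a_1)\sqcup\dots\sqcup U(a_{k-1},a_k). \tag{2}$$

Let $S$ be a set of GNs. An *$S$-room from $a$ to $b$* is a path from $a$ to $b$ together with a schedule on its legs other than $a$. The schedule serves or skips each GN in $S\cap U(a,b)$, and involves no other GN. The *cost* of the room is the energy of these legs plus the penalties of the skipped GNs. Its *spare* is the unused time in the last leg $b$.

A *table* $\mathcal F$ holds in each cell $(a,b)$ a set of labels $(\lambda,c)$ with $\lambda\ge0$. Among labels with the same $\lambda$ in a cell, only the cheapest is kept. The table is *sound for $S$* if every label $(\lambda,c)\in\mathcal F(a,b)$ is witnessed by an $S$-room from $a$ to $b$ with spare at least $\lambda$ and cost at most $c$.

Algorithm 1 adds one GN to a table. To serve that GN, it joins consecutive rooms and uses their spares.

**Algorithm 1: INSERT$(\mathcal F,j)$.** Return the table $\mathcal F'$ formed as follows for all $a\prec b$.

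1. If $j\notin U(a,b)$, copy $\mathcal F(a,b)$ to $\mathcal F'(a,b)$. Otherwise perform Steps 2 and 3.
2. *Skip.* If $\pi_j<\infty$, add $(\lambda,c+\pi_j)$ for each $(\lambda,c)\in\mathcal F(a,b)$.
3. *Serve.* For each chain $a=a_0\prec\dots\prec a_k=b$ with $k\ge1$ and $a_1,\dots,a_k\in B_j$, and each choice of labels $(\lambda_r,\gamma_r)\in\mathcal F(a_{r-1},a_r)$ with $\sum_r\lambda_r\ge\tau_j$, add

$$\Big(\min\Big\{\lambda_k,\ \sum_r\lambda_r-\tau_j\Big\},\ \sum_r\gamma_r\Big). \tag{3}$$

The chains will be handled by dynamic programming rather than enumerated.

*Lemma 2:* If $\mathcal F$ is sound for $S$ and $j\notin S$, then INSERT$(\mathcal F,j)$ is sound for $S\cup\{j\}$.

*Proof:* Steps 1 and 2 are immediate. In Step 3, concatenate the $k$ witnessing rooms. They use disjoint sets of legs, and by (2) they serve or skip each GN of $S\cap U(a,b)$ exactly once. Serve $j$ in the spares of $a_1,\dots,a_{k-1}$, and take any remainder from the spare of $a_k$. All these legs lie in $B_j$. The time left in $a_k$ is at least the first entry of (3). □

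Lemma 2 makes no assumption about the order of insertions. This is what allows us to search over orders.

### B. The ONCE Algorithm

Algorithm 2 keeps one table $\mathcal F^w$ for each *look-ahead leg* $w$. The table accounts for the GNs in $X(w)$. Its rooms may lie anywhere in the graph, including on flights that avoid $w$.

**Algorithm 2: ONCE.**

1. Set $\mathcal F^o(a,b)=\{(d_b,c_b)\}$ for each arc $(a,b)$. All other cells are empty.
2. For each leg $w\ne o$ in topological order, and each arc $(u,w)$:
   - start from $\mathcal F^u$ and INSERT the GNs of $X(w)\setminus X(u)$ in index order;
   - merge the resulting labels into $\mathcal F^w$.
3. Return the cheapest chain of labels of $\mathcal F^z$ that leads from $o$ to $z$.

By Lemma 2 and induction, $\mathcal F^w$ is sound for $X(w)$. Since $X(z)$ and $U(o,z)$ contain all GNs, (2) shows that Step 3 returns a valid plan. It remains to show that no plan is missed.

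Fix a plan of finite cost, with flight $P$ and served set $Z$. Let $P(a,b]$ denote the legs of $P$ after $a$, up to and including $b$. Define

$$\lambda_S(a,b)=d(P(a,b])-\tau(S\cap Z\cap U(a,b)),$$

$$c_S(a,b)=c(P(a,b])+\pi\big((S\setminus Z)\cap U(a,b)\big).$$

By (2), both quantities are additive over consecutive parts of $P$.

*Lemma 3:* Follow the insertions that ONCE makes along the arcs of $P$, and let $S$ be the set inserted so far. At every stage there is a set of *cuts* on $P$, including $o$ and $z$, with the following property. For consecutive cuts $a$ and $b$, cell $(a,b)$ of the current table has a label with spare $\lambda_S(a,b)$ and cost at most $c_S(a,b)$. These labels are derived using only chains with $\lambda_1+\dots+\lambda_{k-1}\le\tau_j$.

*Proof:* For $i\in Z$, let $e_i$ be the last leg of $P$ in $B_i$. By Lemma 1, GN $i$ enters $X$ on the arc of $P$ that leaves $e_i$. Hence the GNs of $Z$ are inserted in nondecreasing order of $e_i$.

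We use induction with one further invariant: every leg of $P$ that is not a cut strictly precedes $e_i$ for some $i\in S\cap Z$. Initially every leg of $P$ is a cut. Merging tables preserves the claim.

Let $j$ be the next GN. By (2), exactly one pair of consecutive cuts $a_0,a_1$ has $j\in U(a_0,a_1)$. The labels of all other pairs are copied. If $j\notin Z$, Step 2 gives the required label for this pair.

Suppose that $j\in Z$. Since $e_i\preceq e_j$ for all $i\in S\cap Z$, the invariant shows that $e_j$ is a cut. It comes after $a_0$, because $j\in U(e_j)\setminus U(a_0)$. Let $a_1,\dots,a_m=e_j$ be the cuts after $a_0$ up to $e_j$. At each of them, $j$ belongs to $U$ and not to $X$. So they all lie in $B_j$ by Lemma 1.

Consider $j$ and the GNs in $S\cap Z\cap U(a_0,e_j)$. None of them is in $U(a_0)$, so none has contact with $P$ at or before $a_0$. None has contact with $P$ after $e_j$. The plan therefore serves all of them within $P(a_0,e_j]$, which gives

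$$\sum_{r=1}^m\lambda_S(a_{r-1},a_r)=\lambda_S(a_0,e_j)\ge\tau_j .$$

Let $k$ be the first index at which the partial sum reaches $\tau_j$. Apply Step 3 of INSERT to $a_0,\dots,a_k$. The first $k-1$ spares sum to less than $\tau_j$, so the minimum in (3) equals

$$\lambda_S(a_0,a_k)-\tau_j=\lambda_{S\cup\{j\}}(a_0,a_k).$$

The cost bound follows by additivity. Remove the cuts $a_1,\dots,a_{k-1}$. They strictly precede $e_j$, so the invariant is preserved. □

At the end, the labels between consecutive cuts form a chain from $o$ to $z$ whose cost is at most that of the fixed plan. Thus ONCE is optimal.

*Theorem 1:* On a timed single-contact flight graph with mandatory GNs, ONCE finds an optimal plan, or reports that none exists, with $O(nMN^3)$ additions and comparisons.

*Proof:* Put $\phi_S(u)=t(u)-\tau(S\cap U(u))$. Every label used in Lemma 3 has spare $\phi_S(b)-\phi_S(a)$, whatever the flight. We keep only labels with this spare, so each cell stores one cost $\mathcal F(a,b)$, or $\infty$.

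To insert $j$, first compute the cheapest chains whose cuts lie in $B_j$. For each $a\notin B_j$, set $\mathcal D(a,a)=0$ and

$$\mathcal D(a,w)=\min_{u\in B_j\cup\{a\},\ u\prec w}\{\mathcal D(a,u)+\mathcal F(u,w)\},\qquad w\in B_j .$$

The spares along a chain from $a$ to $w$ sum to $\phi_S(w)-\phi_S(a)$. Now let $j\in U(a,b)$. If $b\in B_j$ and $\phi_S(b)-\phi_S(a)\ge\tau_j$, set

$$\mathcal F'(a,b)=\min\{\mathcal D(a,w)+\mathcal F(w,b):\ w\in B_j\cup\{a\},\ \phi_S(w)-\phi_S(a)\le\tau_j\}.$$

Otherwise set $\mathcal F'(a,b)=\infty$. This covers all chains required by Lemma 3, and by (3) the new spare is $\phi_{S\cup\{j\}}(b)-\phi_{S\cup\{j\}}(a)$.

An insertion takes $O(N^3)$ steps, and there are at most $nM$ insertions. Merging and the final shortest path computation take less. The plan is recovered from back pointers. □

### C. Untimed Graphs and Optional GNs

Without time stamps, the problem contains the knapsack problem: take one GN that is always in range, and offer two legs at each stage. The spare must therefore be stored explicitly or rounded.

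*Theorem 2:* Consider a single-contact flight graph with rational data and arbitrary penalties. Scale the durations and demands to integers, and let $\Lambda=\sum_u d_u$.

(a) An optimal plan can be found in time polynomial in the input length and $\Lambda$.

(b) For $0<\varepsilon\le1/2$, in time polynomial in the input length and $1/\varepsilon$, we can find a plan for the demands $(1-\varepsilon)\tau_i$ whose cost is at most the optimum for the demands $\tau_i$.

*Proof:* To implement Step 3 of INSERT, extend chains one room at a time. Keep the cheapest chain for each start, end and sum of spares, and apply (3) when the last room is added. All spares and sums are integers in $[0,\Lambda]$, which proves (a).

For (b), use the demands $(1-\varepsilon)\tau_i$ and put $\delta=\varepsilon/(nN+1)$. Round every spare and every partial sum down to the grid $\{0\}\cup\{(1+\delta)^k/2:k\ge0\}$. Only $O(1+\delta^{-1}\log(2\Lambda))$ grid values occur, and rounding down preserves soundness.

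Repeat the induction of Lemma 3 with the same cuts. We claim that a computed spare or partial sum is at least $\sigma=(1+\delta)^{-r}$ times its value in that lemma, where $r$ is the number of nested roundings behind it. Each insertion adds at most $N$ to $r$. Hence $r\le nN+1$ and $\sigma\ge1-\varepsilon\ge1/2$.

The values in Lemma 3 are integers. If one is positive, its computed counterpart is at least $1/2$, and rounding loses at most a factor $1+\delta$. Addition preserves the claim. For the subtraction, let $s\ge\tau_j$ be the exact sum of spares and $\hat s\ge\sigma s$ the computed sum. Then

$$\hat s-(1-\varepsilon)\tau_j\ge\sigma(s-\tau_j)\ge0.$$

The computed last spare is also at least $\sigma(s-\tau_j)$, since its exact value is at least $s-\tau_j$. So the chain is accepted and the claim persists. Costs are never rounded, which proves (b). □

The single-contact condition cannot be relaxed to two contacts.

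*Theorem 3:* Deciding whether all GNs can be served on a timed flight graph is NP-hard, even if every flight meets every contact set in at most two legs.

*Proof:* We reduce from 3-coloring. For each vertex, create a layer of three legs of unit duration, one per color. Join consecutive layers completely, so that flights correspond to colorings. For each edge and each color, create a GN whose contact set consists of the legs of the other two colors in the layers of the edge's endpoints. Give every GN demand $1/n$. A flight can serve all GNs exactly when it meets all contact sets, that is, when its coloring is proper. □

## V. Solution to Corridor-FTS Problem

### A. When Each Range Is Entered Once

*Lemma 4:* Every admissible flight is in contact with GN $i$ during a single, possibly empty, interval in each of the following cases.

(i) The GN is static, its range is an intersection of closed balls of radius at most $R$, and $\kappa R\le1$.

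(ii) The flight is straight, with $\kappa=0$ and $y'(0)=0$. The GN moves parallel to the track, with a signed velocity that is always at most $v_{\min}$ or always at least $v_{\max}$.

*Proof:* An intersection of intervals is an interval, so we can ignore the time window. In case (ii), the UAV moves monotonically along a line relative to the convex range, and the claim follows.

In case (i), it suffices to treat one ball, centered at the origin and of radius $r\le R$. Let $\rho(x)=(x,y(x))$, and suppose that $\rho(x_1)$ and $\rho(x_2)$ lie in the ball. Put $D=\|\rho(x_2)-\rho(x_1)\|\ge|x_2-x_1|$. For $\theta\in[0,1]$, let $x=(1-\theta)x_1+\theta x_2$ and $m=(1-\theta)\rho(x_1)+\theta\rho(x_2)$. The error bound for linear interpolation gives

$$\|\rho(x)-m\|\le\frac\kappa2\,\theta(1-\theta)(x_2-x_1)^2\le\frac{\theta(1-\theta)D^2}{2r}.$$

Also $\|m\|^2\le r^2-\theta(1-\theta)D^2$, so $\|m\|\le r-\theta(1-\theta)D^2/(2r)$. Adding the two bounds gives $\|\rho(x)\|\le r$. Since $x(t)$ is nondecreasing, the contact times form an interval. □

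By Blaschke's rolling theorem [18], case (i) includes every smooth convex range whose principal radii of curvature are at most $R$. The GNs need not be collinear, and the UAV may hover or pass over the top of a range. For $R=100$ m and a speed of 14 m/s, the condition permits a cross-track acceleration of about 2 m/s².

### B. From Continuous Flights to a Flight Graph

*Theorem 4:* Suppose that every admissible flight is in contact with each GN during at most one interval, as in Lemma 4. Given $\varepsilon\in(0,1)$, an algorithm either returns a plan or reports failure, using $\mathrm{poly}(n,W,1/\varepsilon)$ arithmetic operations, evaluations of $p$ and contact tests. If an $\varepsilon$-safe plan exists, it returns a plan whose energy exceeds that of every $\varepsilon$-safe plan by at most $\varepsilon$.

*Proof:* Let $Q$ be a positive integer and $\Delta=T_{\max}/Q$. Divide time into slots of length $\Delta$, and divide the track into half-open cells of length $W\Delta$. Below, $\xi$ denotes any quantity bounded by $\mathrm{poly}(W)/Q$.

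*The graph.* A *lattice flight* is an admissible flight with three properties:

- it ends at a slot boundary;
- in each slot, $\ddot x$ is a constant integer multiple of $A/Q$;
- in each cell, $y''$ is constant, with coordinates that are integer multiples of $\kappa/Q$.

At a given slot boundary, $x$ and $\dot x$ are fixed offsets plus multiples of fixed steps, with integer coefficients of size $O(Q^3)$. The same holds for $y$ and $y'$ at a cell boundary.

A leg consists of a slot, the function $x$ on that slot, and the $C^1$ function $y$ on the cell where the slot starts and the next cell. The UAV stays in these two cells during the slot. We keep the legs that satisfy (1), and there are $\mathrm{poly}(Q)$ of them.

Join legs in consecutive slots if $x$ and $\dot x$ match and their profiles agree on common cells. Join $o$ to the legs with the prescribed initial state. A leg that ends with $x\ge L$ may be followed by idle legs of zero energy, which pad the duration to $T_{\max}$ and lead to $z$. Delete legs that lie on no $o$–$z$ path. The result is a timed graph whose paths describe the lattice flights.

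Put a non-idle leg in $B_i$ if GN $i$ is in contact at both ends of its slot. By hypothesis the GN is then in contact throughout the slot, and the graph is single-contact. Give each non-idle leg energy $\Delta$ times the power at its start. Along any lattice flight, the sum of these values is within $\xi$ of the true energy. Apply Theorem 1, reporting failure if a contact set is empty or no plan exists. Any plan returned is a valid corridor plan.

*Tracking a safe plan.* Take an $\varepsilon$-safe plan. Extend its flight at constant along-track speed to the end of its last slot, and extend its profile linearly beyond that point. This adds at most $\xi$ to the energy.

At each slot boundary, round $\dot x$ toward $v_0$ to the lattice $v_0+(A\Delta/Q)\mathbb Z$, and interpolate linearly. The speed limits are preserved. The acceleration limit is preserved because $A\Delta$ is a multiple of the lattice step. The new acceleration is within $2A/Q$ of the old slot average.

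In each cell, replace $y''$ by its average, with each coordinate rounded toward zero to a multiple of $\kappa/Q$. This preserves $\|y''\|\le\kappa$. Integrating shows that the new position and velocity are always within $\xi$ of the old ones.

Choose $Q=\mathrm{poly}(W,1/\varepsilon)$ large enough. The safety margin then makes the new flight admissible. Whenever the safe plan serves GN $i$, that GN is in contact with the new flight at both ends of the current slot. The old transmission schedule is therefore valid in the graph.

Finally, position and velocity vary by at most $\xi$ within a slot. Jensen's inequality in the acceleration, together with the Lipschitz bound on $p$, shows that the graph cost of the new flight is at most the old energy plus $\xi$. Thus the returned plan has energy at most that of the safe plan plus $\xi$, and we choose $Q$ to make this error at most $\varepsilon$. □

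### C. The Threshold Is Sharp

*Theorem 5:* Fix positive rationals $\kappa$ and $R$ with $\kappa R>1$. It is NP-hard to distinguish corridor instances that have an $\varepsilon$-safe plan from those that have no plan. This holds with $W$ constant, $1/\varepsilon$ polynomial in $n$, constant along-track speed, static GNs, no time windows, and ranges that are intersections of at most three balls of radius at most $R$.

*Proof:* Scale lengths so that $R=1$. Put

$$\theta=\min\{1,\kappa-1\}/4,\qquad\kappa_0=1+2\theta,\qquad\beta=\kappa-\kappa_0>0.$$

Let $h_0(x)=2-\kappa_0x^2/2$, and write $g=h-h_0$. Every admissible flight satisfies $-\beta\le g''\le2\kappa$. Conversely, $|g''|\le\beta$ implies $|h''|\le\kappa$.

Let $L$ be a small constant depending on $\kappa$. Take $\dot x\equiv1$, $T_{\max}=2L$, altitude limits $[1,3]$, $y(0)=(0,2)$ and $y'(0)=0$. All balls will be centered in the vertical plane of the track. A lateral offset cannot help to meet them, so we work in that plane. Implicit constants depend only on $\kappa$.

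*Construction.* Take a 3-SAT formula with $m$ variables and three distinct variables in each clause, where $m$ is large. Put

$$D=\frac L{m+1},\qquad\delta=\frac D{10\lceil400\kappa/\theta\rceil},\qquad\varepsilon=\delta^4,\qquad x_j=jD .$$

At every multiple of $10\delta$ in $(0,L)$, place a *pin*: a GN whose range is the ball of radius $2\varepsilon$ centered on the graph of $h_0$. In particular, there is a pin at each $x_j$.

The positive and negative literals of variable $j$ are represented by the points with abscissas $x_j+\delta$ and $x_j-\delta$, respectively, on the curve $h_0-\beta\delta^2$.

Let a clause have literal points $P_1,P_2,P_3$, with abscissas $a_1<a_2<a_3$. Take three disks of radius $1-3\varepsilon$:

- one whose upper arc passes through $P_1$ and $P_2$;
- one whose upper arc passes through $P_2$ and $P_3$;
- one whose lower arc passes through $P_1$ and $P_3$.

Over $[0,2L]$ these arcs are graphs with slopes $O(L)$. For small $L$, the upper arcs have second derivative at least $-(1+\theta)$. Subtracting $h_0$ from them gives functions $\psi_{12}$ and $\psi_{23}$ with second derivative at least $\theta$.

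Each disk contains all three points. For the first two disks this follows from the convexity of $\psi_{12}$ and $\psi_{23}$. For the third, it holds because $P_2$ lies above the chord $P_1P_3$.

The range of the clause GN is the intersection of three unit balls, with rational centers within $\varepsilon$ of the three disk centers. It contains the $2\varepsilon$-ball around each literal point. Every GN has demand $\varepsilon/n$.

*A satisfying assignment gives a safe plan.* Let $\varphi(s)=s(1-s^2/100)^2/0.99^2$ for $|s|\le10$, and $\varphi(s)=0$ otherwise. This function is odd and $C^1$, with $\varphi(1)=1$ and $|\varphi''|\le1$.

Near $x_j$, set $g(x)=\mp\beta\delta^2\varphi((x-x_j)/\delta)$, taking the minus sign if variable $j$ is true. Set $g=0$ elsewhere. The flight passes through every pin center and every true literal point. Its speed is at most 2, so it spends time at least $\varepsilon$ at depth at least $\varepsilon$ inside every range. The total demand is $\varepsilon$, so the GNs can be scheduled greedily at these times. Ending at $x=L+\varepsilon$ gives an $\varepsilon$-safe plan.

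*Any plan gives a satisfying assignment.* Since $|g'|=O(1)$, meeting the pins forces $|g|=O(\varepsilon)$ at their abscissas. Between pins, $g''\le2\kappa$ then gives

$$g\ge-25\kappa\delta^2-O(\varepsilon). \tag{4}$$

Suppose that the flight meets a clause range at abscissa $x$. We claim that, for some $a\in\{a_1,a_2,a_3\}$,

$$|x-a|\le\delta/10\qquad\text{and}\qquad g(x)\le-0.9\beta\delta^2. \tag{5}$$

First let $x\in[a_1,a_2]$, and let $a$ be the nearer endpoint. Since $a_2-a_1\ge D/2$ and $\psi_{12}''\ge\theta$,

$$g(x)\le\psi_{12}(x)+O(\varepsilon)\le-\beta\delta^2-\frac{\theta D}{8}|x-a|+O(\varepsilon).$$

Together with (4) and the choice of $\delta$, this gives (5). The case $x\in[a_2,a_3]$ is the same.

Next let $x<a_1$. Up to an error $O(\varepsilon)$, the contact point lies below the line $P_1P_2$ and above the line $P_1P_3$. The slope of the first line exceeds that of the second by $\kappa_0(a_3-a_2)/2\ge D/4$. Hence $a_1-x=O(\varepsilon/D)$ and $g(x)\le-\beta\delta^2+O(\varepsilon/D)$. Since $\varepsilon/D=o(\delta^2)$, we again obtain (5). The case $x>a_3$ is symmetric.

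Write $a=x_j+\sigma\delta$ with $\sigma=\pm1$. The bound $g''\ge-\beta$ gives

$$g(x)\ge-O(\varepsilon)+g'(x_j)(x-x_j)-\frac\beta2(1.1\delta)^2 .$$

Comparing this with (5) shows that $\sigma g'(x_j)<0$. Set variable $j$ to true exactly when $g'(x_j)<0$. Then every clause contains a true literal. □

Consequently, for this class of ranges and assuming P ≠ NP, the guarantee of Theorem 4 is attainable if and only if $\kappa R\le1$.

## VI. Approximation Scheme for Straight Flights

For straight flights we can remove both the safety margin and the polynomial dependence on the length of the mission.

The UAV flies from rest at $0$ to rest at $L$, with $0\le v\le v_{\max}$ and $|\dot v|\le A$, where $A>0$. The ranges $[s_i,f_i]\subseteq[0,L]$ satisfy $s_i<f_i$ and may overlap or nest arbitrarily. All data are rational and encoded in binary. The power $p(v)$ is a polynomial that is positive and convex on $[0,v_{\max}]$. Examples are the cubic fitted in [1] and $p\equiv1$, which measures flight time. Let $\Gamma$ be an integer with $\Gamma\ge1+v_{\max}\max|p'|/\min p$.

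*Theorem 6:* For $\varepsilon\in(0,1)$, a plan that serves every GN in full, respects both limits, and uses at most $1+\varepsilon$ times the optimal energy can be found in time polynomial in the input length, $\Gamma$ and $1/\varepsilon$.

*Proof:* Choose units so that $L$ and all range endpoints are integers and $v_{\max}=1$. Then $\max p\le\Gamma\min p$, and changing the speed by $\delta$ changes the power by a factor of at most $1+\Gamma\delta$.

Stopping at each $s_i$ gives a plan of duration at most $T_0=L+(n+1)/A+\sum_i\tau_i$. We therefore need only compete with plans of duration at most $\bar T=\Gamma T_0$. Fix such a plan, with energy $E$.

The range endpoints divide $[0,L]$ into $m\le2n+1$ cells, each of length at least 1. Divide the flight into one period per cell. If the UAV hovers at a boundary, let it first serve the GNs whose ranges cover the left cell, and divide the flight there. Each GN is now served only in periods whose cells lie in its range. Any modification that keeps each period in its cell and does not shorten it therefore preserves feasibility.

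*Step 1: three phases per cell.* Consider a period with duration $T$, speed $v(t)$, and end speeds $v_1,v_2$. For $c\in[0,1]$ with $|v_1-c|+|c-v_2|\le AT$, let $w_c$ be the speed function that ramps from $v_1$ to $c$ at rate $A$, cruises, and ramps to $v_2$ at rate $A$.

The acceleration limit implies $v\ge w_c$ wherever $w_c>c$, and $v\le w_c$ wherever $w_c<c$. For the smallest permitted $c$ we have $w_c\le v$ throughout, and for the largest we have $w_c\ge v$. By continuity, some $w_c$ covers the same distance as $v$. Convexity gives

$$\int\big(p(v)-p(w_c)\big)\,dt\ge\int p'(w_c)(v-w_c)\,dt\ge p'(c)\int(v-w_c)\,dt=0 .$$

We may thus assume that each period is a *piece*: a piecewise linear speed function described by three speeds and three durations.

*Step 2: polynomially many pieces.* Let $\delta>0$ be small and $\nu=\delta/(\bar T+3/A)$. Raise each of the three speeds to at least $\nu$, except for the prescribed zeros at the ends of the mission. Add $\nu/A$ to each duration. The limits still hold, and both the distance and the duration increase by at most $\delta$.

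Write the three speeds in increasing order as $u_1$, $u_1+u_2$ and $u_1+u_2+u_3$. Round each $u_r$ down to $\{0\}\cup\{\delta\nu(1+\delta)^k:k\ge0\}$, and round each duration up to $\{(\nu/A)(1+\delta)^k:k\ge0\}$. No speed or speed difference increases, so the limits still hold. Each positive speed falls by a fraction of at most $4\delta$.

The distance is now $1\pm O(\delta)$ times the length of the cell. If it is too long, scale the speeds down to fit. If it is too short, stretch the durations. Both operations preserve the limits, and neither shortens the period.

For each cell, enumerate all pieces obtainable from grid values by this normalization. Keep those that respect the limits and whose end speeds are zero exactly at the ends of the mission. There are polynomially many, with rational descriptions of polynomial length.

Among them is a piece that lasts at least as long as the original period and uses at most $1+O(\Gamma\delta)$ times its energy. At an interior boundary with original speed $v$, this piece has speed $(1\pm O(\delta))\max\{v,\nu\}$.

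*Step 3: selection and gluing.* Form a layered flight graph with these pieces as legs. Join pieces in adjacent cells if their speeds at the common boundary agree within a factor $1+C\delta$, for a sufficiently large absolute constant $C$. Let $B_i$ consist of all pieces in the cells covered by $[s_i,f_i]$.

This graph is single-contact, and by Step 2 it has a plan of cost at most $(1+O(\Gamma\delta))E$. Theorem 2(b) finds a path of no greater cost that gives each GN time $(1-\delta)\tau_i$.

Slow down the $k$-th piece of this path by a factor $\sigma_k$, replacing $x(t)$ by $x(t/\sigma_k)$. Choose the ratios $\sigma_{k+1}/\sigma_k$ to make the speed continuous, and normalize so that $\min_k\sigma_k=1/(1-\delta)$. For $\delta$ small compared with $1/m$, every $\sigma_k$ is $1+O(m\delta)$.

Slowing down preserves the limits and restores every demand in full. It multiplies the energy by $1+O(\Gamma m\delta)$. Taking $\delta$ to be a sufficiently small constant multiple of $\varepsilon/(\Gamma m)$ completes the proof. □

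## VII. Limitations and Future Research Directions

*Limitations:* The results are theoretical. The polynomials in Theorems 4 and 6 have high degree, and no experiments are reported. Theorem 4 compares with safe plans, so it gives no guarantee for an instance that is feasible only without a margin. The vertical altitude steps of [1] correspond to unbounded $\kappa$, and Theorem 4 does not cover them. The ranges in Theorem 5 are artificial: that theorem shows that the hypothesis of Lemma 4(i) is sharp for its class of ranges, not that every particular propagation model is hard beyond the threshold.

*Future Research Directions:* It is open whether the same threshold holds when every range is a single ball. Rates that vary within a range, and uploads shared among several UAVs, also fall outside the present analysis.

## VIII. Conclusion

For preemptive, fixed-rate data collection on a timed flight graph, optimal scheduling requires neither a prescribed service order nor a convex energy model. It is enough that no flight re-enters a range. Under this condition, an independent look-ahead leg replaces the vector of backlogs and gives a strongly polynomial algorithm, whereas two contacts make feasibility NP-hard. For continuous forward flight among static intersections of balls, the boundary for planning with a safety margin lies at $\kappa R=1$. The same dynamic program yields an FPTAS for straight flight with bounded acceleration and a fixed positive convex polynomial power curve.
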